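\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inr}[1]{\langle #1 \rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{The best column normalization of a random measurement matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson showed that a heavy-tailed random matrix whose columns are scaled to unit length may fail to recover $2$-sparse vectors. We ask what the \emph{best} normalization achieves, when the columns may be multiplied by arbitrary factors chosen after seeing the whole matrix. For every symmetric random variable $x$ satisfying an $L_p$--$L_2$ norm equivalence for some $p>2$, we identify an explicit number $M=M_x(s,d)$ with two properties. With $CM$ rows and $d$ columns, the unnormalized matrix generated by $x$ typically has the exact reconstruction property of order $s$. With $cM$ rows and $Kd$ columns, typically no rescaling of it does, provided that $s\geq 2$. The constants $c,C,K$ depend only on the norm equivalence. Thus, up to constant factors in the two dimensions, there is no such distribution for which any column normalization helps.
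\end{abstract}

\section{Introduction}
In \emph{sparse recovery} one observes $\Gamma v$, where $\Gamma$ is a known $m\times d$ matrix and $v\in\R^d$ has at most $s$ nonzero coordinates, and one wishes to find $v$. The standard procedure is \emph{basis pursuit},
\begin{equation}\label{eq:BP}
\min\|t\|_1 \quad\text{subject to}\quad \Gamma t=\Gamma v;
\end{equation}
see \cite{FR} for background.

\begin{Definition}
A matrix $\Gamma$ has the exact reconstruction property of order $s$, written ${\rm ER}(s)$, if every $s$-sparse $v$ is the unique solution of \eqref{eq:BP}. A rescaling of $\Gamma$ is a matrix $\Gamma D$, where $D$ is diagonal and invertible. Given a random variable $x$, we write $\Gamma_{m,d}$ for the $m\times d$ matrix, and $X=(x_1,\dots,x_d)$ for the vector, whose entries are independent copies of $x$.
\end{Definition}

The property ${\rm ER}(s)$ requires of the order of $s\log(ed/s)$ rows. Lecu\'e and Mendelson \cite{LM} proved that this many suffice if $x$ has about $\log d$ subgaussian moments; see \cite{DLR,AK} for refinements. They also constructed variables with $p$ subgaussian moments that require about $(d/\log d)^{1/p}$ rows. The failure is caused by a few long columns, and Lecu\'e asked whether an $L_4$--$L_2$ norm equivalence is enough once the columns have been normalized. Mendelson answered as follows.

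\begin{Theorem}[\cite{Men}]\label{thm:Men}
For $2\leq p\leq\log d$ there is a symmetric, variance one $x$ with $\|x\|_{L_q}\leq C\sqrt q$ for $2\leq q\leq p$ and with the following property. If $m\leq c\sqrt p\,d^{1/p}$, then with probability at least $1-2e^{-cm}$ the rescaling of $\Gamma_{m,d}$ whose columns have unit Euclidean norm fails ${\rm ER}(2)$. Here $c$ and $C$ are absolute constants.
\end{Theorem}

This concerns one normalization and one distribution, and it leaves a good deal of room. The variable used in \cite{Men} is a multiple of a random sign, except with probability of order $1/d$. A fixed proportion of the rows are therefore Bernoulli vectors, and the \emph{unnormalized} matrix has ${\rm ER}(s)$ with the optimal number of rows. So Theorem \ref{thm:Men} could just mean that the Euclidean norm is the wrong choice. That does happen elsewhere: for correlated Gaussian rows, Kelner, Koehler, Meka and Rohatgi \cite{KKMR} found a data-dependent rescaling that makes the Lasso succeed where the usual one fails. It could also be that normalization helps for other distributions; Plan and Vershynin \cite{PV} showed that it improves the isometry constants of sparse random matrices.

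\begin{Question}\label{qu}
Given $x$, how many rows are needed for \emph{some} rescaling of $\Gamma_{m,d}$ to have ${\rm ER}(s)$? Is there any $x$ satisfying Lecu\'e's assumption for which rescaling is a substantial improvement on doing nothing?
\end{Question}

Here $D$ may depend on the entire matrix, on $s$ and on the law of $x$, and it need not be efficiently computable. The answer is expressed through the following quantity.

\begin{Definition}
For $1\leq s\leq d$ and $z\in\R^d$, let $\omega_s(z)$ be the largest $\omega\in[0,1]$ for which
$$
\frac sd\sum_{j=1}^d\Bigl(\cosh\Bigl(\frac{\omega z_j}{\sqrt s}\Bigr)-1\Bigr)\leq\omega,
\qquad\text{and set}\qquad
M_x(s,d)=\frac{s\log(ed/s)}{\E\,\omega_s(X)}.
$$
\end{Definition}

One may think of the row $z$ as being worth a fraction $\omega_s(z)$ of a Gaussian measurement. We assume from now on that
\begin{equation}\label{eq:ass}
x\ \text{is symmetric},\qquad \E x^2=1,\qquad \|x\|_{L_p}\leq L\ \text{ for some }p>2 .
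\end{equation}
The law of $x$ may depend on $s$ and $d$. Unless stated otherwise, all constants, including those implicit in $\lesssim$ and $\sim$, depend only on $p$ and $L$. Our main result rules out all rescalings simultaneously.

\begin{Theorem}\label{thm:main}
There are an integer $K$ and constants $c_1,c_2,c_3>0$ for which the following holds. Let $x$ satisfy \eqref{eq:ass}, let $2\leq s\leq d$ and put $M=M_x(s,d)$. If $m\leq c_1M$, then with probability at least $1-c_2M^{-c_3}$, no rescaling of $\Gamma_{m,Kd}$ has ${\rm ER}(s)$.
\end{Theorem}

Note that $M\geq s\log(ed/s)$, so the probability tends to $1$ with $d$. The bound is matched without any rescaling.

\begin{Theorem}\label{thm:upper}
There is a constant $c_4$ for which the following holds. If $x$ satisfies \eqref{eq:ass}, $1\leq s\leq d$ and $m\geq c_4M_x(s,d)$, then $\Gamma_{m,d}$ has ${\rm ER}(s)$ with probability at least $1-\exp(-s\log(ed/s))$.
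\end{Theorem}

Let $m_0(s,d)$ be the least $m$ for which $\Gamma_{m,d}$ has ${\rm ER}(s)$ with probability at least $1/2$. Let $m_*(s,d)$ be the least $m$ for which, with probability at least $1/2$, some rescaling of $\Gamma_{m,d}$ has ${\rm ER}(s)$. The two theorems give the answer to Question \ref{qu}.

\begin{Corollary}\label{cor:compare}
For every $x$ satisfying \eqref{eq:ass} and every $2\leq s\leq d$,
$$
m_0(s,d)\ \lesssim\ M_x(s,d)\ \lesssim\ m_*(s,Kd)\ \leq\ m_0(s,Kd).
$$
\end{Corollary}

The lower bounds of \cite{LM,Men} concern specially constructed variables, whereas Corollary \ref{cor:compare} applies to each distribution separately. For regular tails the factor $K$ is immaterial.

\begin{Corollary}\label{cor:examples}
Fix $x$ satisfying \eqref{eq:ass} and let $2\leq s\leq d$. With constants that depend on the law of $x$:
\begin{description}
\item{(a)} If $\PP(|x|>t)\sim t^{-\alpha}$ for $t\geq1$, where $\alpha>2$, then
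$$m_*(s,d)\sim m_0(s,d)\sim s\log(ed/s)+\sqrt s\,d^{1/\alpha}.$$
\item{(b)} If $\PP(|x|>t)=\exp(-at^\beta)$, where $0<\beta\leq1$, then
$$m_*(s,d)\sim m_0(s,d)\sim s\log(ed/s)+\sqrt s\,\log^{1/\beta}d.$$
\item{(c)} $m_*(2,d)=O(\log d)$ as $d\to\infty$ if and only if $\E e^{c|x|}<\infty$ for some $c>0$. In that case $m_0(s,d)\sim s\log(ed/s)$.
\end{description}
\end{Corollary}

The sufficiency of subexponential tails in (c) is known; see the discussion in \cite{LM}. The point is that no normalization can rescue any other fixed distribution.

\begin{Remark}\label{rem}
The restriction $s\geq2$ is needed: if $x$ has a density, Euclidean normalization yields ${\rm ER}(1)$ with two rows. Also, one cannot take $K=1$, since $m_0(2,d)/m_*(2,d)$ is unbounded over the laws with $\|x\|_{L_4}\leq2$. On the other hand, for $s\geq4$ the comparison of $m_0$ and $m_*$ holds for mean-zero $x$ without symmetry. The last two claims are proved in Appendix \ref{app:examples}. We do not know whether Theorem \ref{thm:main} holds under an $L_2$--$L_1$ norm equivalence alone.
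\end{Remark}

The proof of Theorem \ref{thm:main} builds on several earlier ideas. Columns with one large entry reproduce other vectors cheaply \cite{LM}, and two such columns can cancel each other \cite{Men}. The remaining columns are handled through floating bodies, as in \cite{GKKMR}, and through a version of the packing argument behind the universal lower bound \cite{FPRU}, with R\'enyi entropy in place of volume. The main difficulty is that a rescaling can make the useful columns expensive. We show that if it does, some sparse combination of those very columns is not recovered.

Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper} by the small-ball method \cite{MenACM,DLR}, applied after each \emph{row} $z$ has been multiplied by $\omega_s(z)$. Standard probabilistic inequalities that we quote by name may be found in \cite{BLM,LT}.

\section{Proof of Theorem \ref{thm:main}}
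Put $\phi(t)=\cosh t-1$ and $\bar\omega=\E\omega_s(X)$. The ratio $\phi(t)/t^2$ increases with $|t|$, we have $t^2/2\leq\phi(t)\leq t^2e^{|t|}$, and $\phi(t)\leq t^2$ when $|t|\leq1$. The last bound gives
\begin{equation}\label{eq:omega-low}
\omega_s(z)\geq\min\bigl\{1,\ d/\|z\|_2^2,\ \sqrt s/\|z\|_\infty\bigr\}.
\end{equation}
By Markov's inequality, $\bar\omega\gtrsim\min\{1,\sqrt s\,d^{-1/p}\}$.

Let $k=\lfloor s/2\rfloor$. Any $m\times N$ matrix with ${\rm ER}(2k)$ satisfies $m\geq k\log(N/4k)/\log9$ (see \cite{FPRU} or \cite[Theorem 10.11]{FR}). If $s\geq d^{2/p}$ then $M\lesssim s\log(ed/s)$, and that bound proves the theorem for any $K\geq6$. We therefore assume that $s\leq d^{2/p}$, so that $M\lesssim d^{2/p}\log d$.

Adding rows preserves ${\rm ER}(s)$, so we may take $m=\lfloor c_1M\rfloor$. The constant $c_2$ is chosen last. Hence we may assume that $M$, and with it $m$ and $d$, exceeds any given constant, and we do so without further comment. Set
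$$
\ell=\log d,\qquad \rho=1-\frac2p,\qquad \gamma=\frac{\rho^2}{32},\qquad \eta=\frac{\gamma\rho}4,\qquad k_0=\lceil\gamma k\rceil .
$$
Then $m\leq d^{1-\rho/2}$, $2k_0\leq s$ and $k_0\sim k\sim s$.

Choose $R$ with $\PP(|x|>R)\leq d^{-\gamma/2}\leq\PP(|x|\geq R)$, and write $\hat z={\rm sgn}(z)\min\{|z|,R\}$. By H\"older's inequality,
\begin{equation}\label{eq:tail}
\E x^2\one_{\{|x|>R\}}\leq L^2d^{-\gamma\rho/2}\leq d^{-\eta},
\end{equation}
and in particular $\E\hat x^2\geq1/2$. Let $\kappa$ be the largest $\omega\in[0,1]$ with $s\,\E\phi(\omega\hat x/\sqrt s)\leq\omega$. As in \eqref{eq:omega-low}, $\kappa\geq\min\{1,\sqrt s/R\}$, and so
\begin{equation}\label{eq:kappa}
s/\kappa\leq\max\{s,R^2\}.
\end{equation}
Finally, let $\Lambda(\lambda)=\log\E e^{\lambda\hat x}$ and $\Lambda^*(z)=\sup_\lambda(\lambda z-\Lambda(\lambda))$, and consider the floating body
$$
{\cal F}=\Bigl\{u\in\R^m:\ \PP\Bigl(\Bigl|\sum_{i=1}^mu_ix_i\Bigr|>1\Bigr)\leq2d^{-\gamma}\Bigr\}.
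$$

\begin{Lemma}\label{lem:scalar}
With this notation:
\begin{description}
\item{(a)} $\E\min\{\kappa,\sqrt s\,\ell/\|X\|_\infty\}\leq3\bar\omega/\eta$.
\item{(b)} If $\kappa z^2\leq1/64$ then $\Lambda^*(z)\leq\kappa(1/s+2z^2)$.
\item{(c)} If $u\in{\cal F}$ then $\|u\|_2\leq2$, and for every $I\subset\{1,\dots,m\}$ and $z\in\R^I$,
$$
\sum_{i\in I}u_iz_i\leq2+\frac8{\gamma\ell}\sum_{i\in I}\Lambda^*(z_i).
$$
\end{description}
\end{Lemma}

\proof (a) Let $\omega_0=\min\{\kappa,\eta\sqrt s\,\ell/\|X\|_\infty\}$. Treating the cases $|x_j|\leq R$ and $|x_j|>R$ separately, we get $\frac sd\sum_j\phi(\omega_0x_j/\sqrt s)\leq\omega_0Y$, where
$$
Y=\frac1d\sum_{j=1}^d\Bigl(\frac s\kappa\,\phi\Bigl(\frac{\kappa\hat x_j}{\sqrt s}\Bigr)+d^\eta x_j^2\one_{\{|x_j|>R\}}\Bigr).
$$
Since $\phi(t)/t^2$ is increasing, $\omega_s(X)\geq\omega_0/(1+Y)$. Both $\omega_0$ and $1/(1+Y)$ are nonincreasing in each $|x_j|$, and $\E Y\leq2$ by \eqref{eq:tail}. The inequalities of Harris and Jensen give $\bar\omega\geq\E\omega_0/3$, which implies (a).

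(b) We have $\E\phi(\kappa\hat x/\sqrt s)\geq\kappa/(4s)$. Indeed, the left-hand side equals $\kappa/s$ if $\kappa<1$, and is at least $\E\hat x^2/(2s)$ if $\kappa=1$. Hence $\E\phi(\lambda\hat x)\geq\lambda^2/(4\kappa)$ for $\lambda\geq\kappa/\sqrt s$. It follows that $\Lambda(\lambda)\geq\lambda^2/(8\kappa)$ on $[\kappa/\sqrt s,\sqrt\kappa]$ and, by convexity, that $\Lambda(\lambda)\geq\lambda/(8\sqrt\kappa)$ for $\lambda\geq\sqrt\kappa$. As $\Lambda$ is even and nonnegative, $\Lambda^*(z)\leq\max\{\kappa|z|/\sqrt s,2\kappa z^2\}$ whenever $|z|\leq1/(8\sqrt\kappa)$.

(c) By Khintchine's inequality $\|\sum u_ix_i\|_{L_p}\lesssim\|u\|_2$. By the Paley--Zygmund inequality, $|\sum u_ix_i|\geq\|u\|_2/2$ with probability $\gtrsim1$, and so $\|u\|_2\leq2$.

L\'evy's inequality gives $\PP(|u_ix|>1)\leq4d^{-\gamma}<\PP(|x|\geq R)$. Thus $|u_i|R\leq1$, and the summands of $G=\sum u_i\hat x_i$ are bounded by $1$. By the contraction principle, $\PP(|G|>1)\leq4d^{-\gamma}$. Stop the partial sums of $G$ whenever they have moved by more than $1$ since the previous stop. Each such move is at most $2$, and by L\'evy's inequality each further stop has conditional probability at most $8d^{-\gamma}$. Hence, with $\lambda=\gamma\ell/8$,
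$$
\PP(|G|>2j-1)\leq(8d^{-\gamma})^j\leq e^{-4\lambda j}\qquad(j\geq1).
$$
Therefore $\E e^{\lambda G}\leq\sum_{j\geq0}e^{\lambda(2j+1)-4\lambda j}\leq e^{2\lambda}$; that is, $\sum_i\Lambda(\lambda u_i)\leq2\lambda$. Now sum the inequalities $\lambda u_iz_i\leq\Lambda(\lambda u_i)+\Lambda^*(z_i)$ over $I$.
\endproof

By part (a) and the choice of $m$,
\begin{equation}\label{eq:budget}
\E\min\{\kappa,\sqrt s\,\ell/\|X\|_\infty\}\leq\delta s\ell/m,\qquad\text{where }\delta=6c_1/\eta .
\end{equation}
We are free to make $\delta\leq1$ as small a constant as we like. \emph{Implicit constants below depend neither on $\delta$ nor on the parameter $H$ of Lemma \ref{lem:bulk}.}

Write $\Gamma=\Gamma_{m,Kd}=(x_{ij})$ and let $a_j$ be its columns. The next two lemmas describe a typical realization. The first says that every row outside a certain set $I$ has two large entries, in columns that are otherwise well behaved.

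\begin{Lemma}\label{lem:spikes}
There is an integer $K\geq6$ for which the following holds with probability at least $1-C/m$. One can find a set of rows $I$, numbers $\tau_i>0$ and disjoint pairs $\Pi_i\subset\{d+1,\dots,Kd\}$ for $i\notin I$, all chosen without reference to $a_1,\dots,a_d$, with the properties below. Let $\Pi=\bigcup_i\Pi_i$; for $j\in\Pi_i$ let $b_j$ be $a_j$ with its $i$-th coordinate replaced by $0$; and put $\|z\|_\tau=(m\sum_{i\notin I}\tau_i^2z_i^2)^{1/2}$.
\begin{description}
\item{(1)} $\kappa|I|\lesssim\delta s\ell$, \ $m\sum_{i\notin I}\tau_i^2\lesssim\delta^2s$, and $|x_{ij}|\geq1/\tau_i$ for $j\in\Pi_i$.
\item{(2)} For $j\in\Pi$, \ $\|b_j\|_\tau\lesssim\delta\sqrt s$ and $\sum_{i\in I}(x_{ij}-\hat x_{ij})^2\leq s$.
\item{(3)} For every $u\in\R^m$, \ $\sum_{j\in\Pi}\inr{u,b_j}^2\lesssim m\|u\|_2^2$.
\item{(4)} For every $S\subset\Pi$ with $|S|=2k_0$ and every $v\in[-1,1]^S$,
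$$
\sum_{i\in I}\Lambda^*\Bigl(\frac1{2k_0}\sum_{j\in S}v_j\hat x_{ij}\Bigr)\lesssim\ell .
$$
\end{description}
\end{Lemma}

The second says that every large subset of the first $d$ columns supports a sparse vector with a small image.

\begin{Lemma}\label{lem:bulk}
For every $H\geq1$ there is $\delta_0=\delta_0(H,p,L)>0$ such that the following holds for $\delta\leq\delta_0$. Fix $I$ and $(\tau_i)$ satisfying the two estimates in (1). With probability at least $1-Cd^{-\gamma}$ with respect to $a_1,\dots,a_d$:
\begin{description}
\item{(5)} If $u\in\R^m$ and $|\inr{u,a_j}|>1$ for at most $d^{1-\gamma}$ indices $j\leq d$, then $u\in{\cal F}$.
\item{(6)} For every $U\subset\{1,\dots,d\}$ with $|U|\geq d^{1-\gamma}$ and every set $A$ of at most $\gamma k$ rows, there is $v\in\{-1,0,1\}^U$ with $k\leq\|v\|_1\leq2k$ such that $Z=\Gamma v$ satisfies
$$
\|Z\|_\tau\leq\frac{2k}H,\qquad \kappa\max_{i\in I}Z_i^2\leq\frac{4k}{H^2},\qquad \kappa\sum_{i\in I}Z_i^2\leq\frac{4k^2\ell}{H^2},\qquad \max_{i\in A}|Z_i|\leq1 .
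$$
\end{description}
\end{Lemma}

Neither lemma mentions a rescaling. Rescalings enter only through the following deterministic statement.

\begin{Corollary}\label{cor:fail}
There are constants $H$ and $\delta_1$ such that if $\delta\leq\delta_1$ and $\Gamma$ satisfies (1)--(6), then no rescaling of $\Gamma$ has ${\rm ER}(s)$.
\end{Corollary}

\proof Suppose that $\Gamma D$ has ${\rm ER}(s)$ and let $w_j=1/|D_{jj}|$. Every $s$-sparse $v$ minimizes $\sum w_j|t_j|$ subject to $\Gamma t=\Gamma v$. By linear programming duality there is $u=u(v)\in\R^m$ with
\begin{equation}\label{eq:dual}
|\inr{u,a_j}|\leq w_j\ \text{ for every }j,\qquad \inr{u,\Gamma v}=\sum_jw_j|v_j| .
\end{equation}
Multiply $D$ by a scalar so that the $\lceil d^{1-\gamma}\rceil$-th largest of $w_1,\dots,w_d$ is $1$. Then $U=\{j\leq d:w_j\geq1\}$ has at least $d^{1-\gamma}$ elements, and by (5) every $u$ satisfying \eqref{eq:dual} belongs to ${\cal F}$.

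For $i\notin I$ let $W_i=\min_{j\in\Pi_i}w_j$. Let $W$ be the $k_0$-th largest of these numbers, with $W=0$ if there are fewer than $k_0$ of them. The set $A=\{i\notin I:W_i>W\}$ has at most $k_0-1\leq\gamma k$ elements. For $i\notin I\cup A$ there is $j\in\Pi_i$ with $w_j\leq W$, and then $|u_i|/\tau_i\leq W+|\inr{u,b_j}|$ by (1) and \eqref{eq:dual}. By (3), the bound $\|u\|_2\leq2$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:repair}
\sum_{i\notin I\cup A}u_iz_i\leq(W+C)\|z\|_\tau\qquad\text{for every }z\in\R^m .
\end{equation}

\medskip\noindent\emph{Step 1: $W\lesssim1$.} We may assume that $W>0$. Let $A'\supset A$ consist of $k_0$ rows with $W_i\geq W$, and put $S=\bigcup_{i\in A'}\Pi_i$. On $\R^S$ consider the quadratic form
$$
Q(v)=\delta^{-2}\Bigl\|\sum_{j\in S}v_jb_j\Bigr\|_\tau^2+\sum_{i\in I}\Bigl(\sum_{j\in S}v_j(x_{ij}-\hat x_{ij})\Bigr)^2 .
$$
By (2), its trace is $\lesssim sk_0$. Hence $Q(v)\lesssim s\|v\|_2^2$ on the orthogonal complement of its $\lfloor k_0/2\rfloor$ leading eigenvectors. Imposing also the $k_0$ equations $(\Gamma v)_i=0$, $i\in A'$, leaves a subspace $E\subset\R^S$ of dimension at least $k_0/2$.

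Let $v$ be an extreme point of $E\cap[-1,1]^S$. It is $s$-sparse, at least $k_0/2$ of its coordinates are $\pm1$, and $Q(v)\lesssim s^2$. The vector $Z=\Gamma v$ vanishes on $A'$ and coincides with $\sum v_jb_j$ elsewhere, so $\|Z\|_\tau\lesssim\delta s$. Let $u=u(v)$. On $I$ write $x_{ij}=\hat x_{ij}+(x_{ij}-\hat x_{ij})$. By Lemma \ref{lem:scalar}(c) and (4),
$$
\sum_{i\in I}u_iZ_i\leq Ck_0+\|u\|_2\sqrt{Q(v)}\lesssim s .
$$
Together with \eqref{eq:dual} and \eqref{eq:repair}, this gives
$$
k_0W/2\leq\inr{u,Z}\lesssim s+\delta s(W+1).
$$
Since $k_0\sim s$, it follows that $W\lesssim1$ when $\delta_1$ is small enough.

\medskip\noindent\emph{Step 2.} Now take $v$ and $Z$ from (6) for the sets $U$ and $A$, and let $u=u(v)$. Since $w_j\geq1$ on $U$, we have $\inr{u,Z}\geq k$.

By \eqref{eq:repair} and Step 1, the rows outside $I\cup A$ contribute $\lesssim k/H$ to $\inr{u,Z}$. The rows in $A$ contribute at most $2|A|\leq k/16$. For $i\in I$ put $z_i=HZ_i/(16k)$. Then $\kappa z_i^2\leq1/64$, and by Lemma \ref{lem:scalar}(b),
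$$
\sum_{i\in I}\Lambda^*(z_i)\leq\frac{\kappa|I|}s+2\kappa\sum_{i\in I}z_i^2\lesssim\ell .
$$
By Lemma \ref{lem:scalar}(c), the rows in $I$ contribute $\lesssim k/H$ as well. Thus $k\leq Ck/H+k/16$, which is false for a large enough constant $H$.
\endproof

The proof of Lemma \ref{lem:spikes} uses the following consequence of \cite[Corollary 3.12]{BvH}. If an $N_1\times N_2$ matrix $B$ has independent, symmetric entries of variance at most $1$ and modulus at most $b$, and $N=N_1+N_2$, then for an absolute constant $c$,
\begin{equation}\label{eq:BvH}
\PP\bigl(\|B\|_{2\to2}\geq4\sqrt N\bigr)\leq N\exp(-cN/b^2).
\end{equation}

\noindent{\bf Proof of Lemma \ref{lem:spikes}.} Fix an integer $r>2/\rho$ and define $q$ by $1/q+1/r=1/2$, so that $2<q<p$. Let $K=1+2rn$, where $n=n(p)$ is specified below, and split $\{d+1,\dots,Kd\}$ into $n$ blocks of $2rd$ columns. Let $T_{ih}$ be the largest modulus of an entry of row $i$ in block $h$, and let $j(i,h)$ be its column. Ties are broken by independent uniform labels attached to the entries. Set
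$$
T_i=\min_hT_{ih},\qquad \Omega_i=\min\{\kappa,\sqrt s\,\ell/T_i\},\qquad I=\{i:\Omega_i=\kappa\},
$$
and $\tau_i=1/T_i$ for $i\notin I$.

The variable $\min\{\kappa,\sqrt s\,\ell/T_{ih}\}$ is the minimum of $2r$ independent copies of the variable in \eqref{eq:budget}, so its $2r$-th power is at most their product. Thus $\E\Omega_i^{2r}\leq n(\delta s\ell/m)^{2r}$. By Chebyshev's inequality applied to $\sum_i\Omega_i^r$, with probability at least $1-1/m$ we have $\|\Omega\|_r\lesssim\delta s\ell\,m^{1/r-1}$. On that event, by H\"older's inequality,
\begin{equation}\label{eq:heights}
\kappa|I|\leq\|\Omega\|_1\lesssim\delta s\ell,\qquad \|z\|_\tau\leq\sqrt m\,\|\tau\|_r\|z\|_q\lesssim\delta\sqrt s\,m^{-1/q}\|z\|_q .
\end{equation}
Taking $z=(1,\dots,1)$, we obtain both estimates in (1).

Condition on the values $T_{ih}$ and their labels, and assume \eqref{eq:heights}. The blocks remain independent, and the positions $j(i,h)$ are independent and uniform in their blocks. Let $y_{ij}=0$ if $j=j(i,h)$ for some $h$, and $y_{ij}=x_{ij}$ otherwise. Given also the positions, the $y_{ij}$ are independent and symmetric, and each $|y_{ij}|$ is stochastically dominated by $|x|$.

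Call $j=j(i,h)$ \emph{good} if
$$
j\neq j(i',h)\ \text{ for all }i'\neq i,\qquad \sum_{i'=1}^m|y_{i'j}|^q\leq(2L)^qm,\qquad \sum_{i'\in I}y_{i'j}^2\one_{\{|y_{i'j}|>R\}}\leq s .
$$
The first condition fails with probability at most $m/d$. For the second, let $a=\min\{2,p/q\}>1$ and recall that $\E|\sum\xi_i|^a\leq2\sum\E|\xi_i|^a$ for independent centred variables \cite{vBE}. With $\xi_i=|x_i|^q-\E|x|^q$, this shows that the second condition fails with probability $\lesssim m^{1-a}$. If the third sum exceeds $s$, then it exceeds $\max\{s,R^2\}$. By \eqref{eq:tail}, \eqref{eq:kappa} and Markov's inequality, that has probability at most $\kappa|I|d^{-\eta}/s\lesssim\ell d^{-\eta}$.

So $j(i,h)$ is good with probability at least $1-m^{-c}$, where $c>0$ depends only on $p$. Choose $n$ with $c(n-1)\geq2$. By the independence of the blocks, with probability at least $1-n/m$ every row has two good columns. Let $\Pi_i$ be such a pair for $i\notin I$. The pairs are disjoint and $b_j=(y_{ij})_{i\leq m}$ for $j\in\Pi$. This completes (1), and (2) follows from goodness and \eqref{eq:heights}.

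Now condition on the positions, and let $J$ be the set of all columns $j(i,h)$, so that $|J|\leq nm$. The vectors $b_j$, $j\in\Pi$, are columns of the matrix $(y_{ij}\one_{\{|y_{ij}|\leq2Lm^{1/q}\}})_{i\leq m,j\in J}$. Since $q>2$, \eqref{eq:BvH} gives (3) with probability at least $1-1/m$.

For (4), by convexity it suffices to consider sign vectors. Fix $S\subset J$ with $|S|=2k_0$ and $v\in\{-1,1\}^S$, and put
$$
z_i=\frac1{2k_0}\sum_{j\in S}v_j\hat y_{ij},\qquad V_i=2k_0\Lambda^*(z_i),\qquad \xi_i=\sqrt{k_0}\,z_i .
$$
Since $\E e^{\lambda\hat y_{ij}}\leq e^{\Lambda(\lambda)}$, Chernoff's bound gives $\PP(V_i>t)\leq2e^{-t}$. By Khintchine's inequality $\|\xi_i\|_{L_p}\lesssim1$, so the event $E_i=\{\kappa\xi_i^2\leq1/64\}$ satisfies $\PP(E_i^c)\lesssim\kappa^{p/2}$. On $E_i$, Lemma \ref{lem:scalar}(b) gives $V_i\leq\kappa(1+4\xi_i^2)\leq2$. Using H\"older's inequality on $E_i^c$,
$$
\E e^{\rho V_i/2}\leq1+C\kappa+(\E e^{V_i/2})^\rho\,\PP(E_i^c)^{2/p}\leq1+C'\kappa .
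$$
The $V_i$ are independent and $\kappa|I|\lesssim s\ell$, so $\E\exp(\frac\rho2\sum_{i\in I}V_i)\leq e^{Cs\ell}$. There are at most $(2nm)^{2k_0}\leq e^{s\ell}$ choices of $(S,v)$. Hence, with probability at least $1-1/d$, we have $\sum_{i\in I}V_i\lesssim s\ell$ for all of them. As $k_0\sim s$, and $y_{ij}=x_{ij}$ for $i\in I$ and $j\in\Pi$, this is (4).
\endproof

\noindent{\bf Proof of Lemma \ref{lem:bulk}.} The sets $\{a\in\R^m:|\inr{u,a}|>1\}$ form a class of VC dimension $O(m)$. By the uniform law of large numbers for VC classes, with probability at least $1-1/d$ their empirical frequencies among $a_1,\dots,a_d$ are all within $C\sqrt{(m+\ell)/d}\leq d^{-\gamma}$ of their probabilities. This proves (5).

Turning to (6), put $\Delta_i=H\sqrt{\kappa/k}$ for $i\in I$ and $\Delta_i=H\tau_i\sqrt{m\ell/k}$ for $i\notin I$. For a $k$-element set $S\subset\{1,\dots,d\}$ let $\zeta_i(S)=\Delta_i\sum_{j\in S}x_{ij}$. These coordinates are independent, and by Khintchine's inequality and (1),
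$$
\sum_{i=1}^m\|\zeta_i\|_{L_p}^2\leq CH^2\delta s\ell\leq\gamma k\ell/4
$$
if $\delta_0$ is small enough. Let $\nu(S)\in\mathbb Z^m$ be obtained by rounding each $\zeta_i(S)$ towards zero. For $a\neq0$ we have $\PP(\nu_i=a)^{2/p}\leq\|\zeta_i\|_{L_p}^2/a^2$, and therefore
$$
\sum_{a\in\mathbb Z^m}\PP(\nu=a)^{2/p}\leq\prod_{i=1}^m\bigl(1+4\|\zeta_i\|_{L_p}^2\bigr)\leq d^{\gamma k}.
$$
The set ${\cal N}=\{a:\PP(\nu=a)\geq d^{-4\gamma k/\rho}\}$ does not depend on $S$ and has at most $d^{4\gamma k/\rho}$ elements. Since $\rho+2/p=1$, we have $\PP(\nu\notin{\cal N})\leq d^{-3\gamma k}$. Also,
$$
\E\exp\bigl(\|\zeta-\nu\|_2^2\bigr)\leq\prod_i\E e^{\min\{1,\zeta_i^2\}}\leq\prod_i(1+2\E\zeta_i^2)\leq d^{\gamma k},
$$
so $\PP(\|\zeta-\nu\|_2^2>k\ell)\leq d^{-3\gamma k}$.

Call $S$ \emph{regular} if $\nu(S)\in{\cal N}$ and $\|\zeta(S)-\nu(S)\|_2^2\leq k\ell$. By Markov's inequality, with probability at least $1-5d^{-\gamma}$ the proportion of irregular $k$-sets is at most $d^{-2\gamma k}/2$, and all the entries of $a_1,\dots,a_d$ have modulus at most $d^2$. Assume that this event holds, and let $U$ and $A$ be as in (6).

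The $k$-subsets of $U$ form a proportion of at least $(|U|/ed)^k\geq d^{-2\gamma k}$ of all $k$-sets, so at least half of them are regular. Classify the regular ones according to $\nu(S)$ and to the integer parts of $\sum_{j\in S}x_{ij}$, $i\in A$. The number of classes is at most
$$
d^{4\gamma k/\rho}(2d^3+1)^{\gamma k}\leq d^{8\gamma k/\rho}=d^{\rho k/4}.
$$
Some class therefore contains a proportion of at least $d^{-\rho k/4}/2$ of the $k$-subsets of $U$. On the other hand, since $k\leq d^{1-\rho}$, the proportion that meet a given $k$-set in $k/2$ or more points is at most
$$
2^k(k/|U|)^{k/2}\leq(4d^{\gamma-\rho})^{k/2}\leq d^{-\rho k/3}.
$$
So that class contains sets $S$ and $S'$ with $|S\cap S'|<k/2$. Let $v=\one_S-\one_{S'}$ and $Z=\Gamma v$. Then $k\leq\|v\|_1\leq2k$ and $|Z_i|\leq1$ on $A$. Since $\nu(S)=\nu(S')$,
$$
\max_i|\Delta_iZ_i|\leq2\qquad\text{and}\qquad\sum_i\Delta_i^2Z_i^2\leq4k\ell .
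$$
These imply the remaining estimates in (6).
\endproof

To finish the proof of Theorem \ref{thm:main}, take $H$ and $\delta_1$ from Corollary \ref{cor:fail}, and choose $c_1$ small enough that $\delta\leq\min\{1,\delta_0,\delta_1\}$. Apply Lemma \ref{lem:spikes}, and then Lemma \ref{lem:bulk} conditionally on $I$ and $(\tau_i)$. Properties (1)--(6) hold with probability at least $1-C/m-Cd^{-\gamma}\geq1-c_2M^{-\gamma}$, and Corollary \ref{cor:fail} applies.
\endproof

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{AK} P.~Abdalla and C.~K\"ummerle.
\newblock Dictionary-sparse recovery from heavy-tailed measurements.
\newblock arXiv:2101.08298.

\bibitem{vBE} B.~von Bahr and C.-G.~Esseen.
\newblock Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$.
\newblock {\em Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem{BvH} A.~S.~Bandeira and R.~van Handel.
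\newblock Sharp nonasymptotic bounds on the norm of random matrices with independent entries.
\newblock {\em Ann. Probab.}, 44(4):2479--2506, 2016.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart.
\newblock {\em Concentration inequalities}.
\newblock Oxford University Press, 2013.

\bibitem{DLR} S.~Dirksen, G.~Lecu\'e and H.~Rauhut.
\newblock On the gap between RIP-properties and sparse recovery conditions.
\newblock arXiv:1504.05073.

\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut and T.~Ullrich.
\newblock The Gelfand widths of $\ell_p$-balls for $0<p\leq1$.
\newblock {\em J. Complexity}, 26(6):629--640, 2010.

\bibitem{FR} S.~Foucart and H.~Rauhut.
\newblock {\em A mathematical introduction to compressive sensing}.
\newblock Birkh\"auser, 2013.

\bibitem{GKKMR} O.~Gu\'edon, F.~Krahmer, C.~K\"ummerle, S.~Mendelson and H.~Rauhut.
\newblock On the geometry of polytopes generated by heavy-tailed random vectors.
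\newblock arXiv:1907.07258.

\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi.
\newblock Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps.
\newblock arXiv:2402.15409.

\bibitem{LM} G.~Lecu\'e and S.~Mendelson.
\newblock Sparse recovery under weak moment assumptions.
\newblock {\em J. Eur. Math. Soc.}, 19(3):881--904, 2017.

\bibitem{LT} M.~Ledoux and M.~Talagrand.
\newblock {\em Probability in Banach spaces}.
\newblock Springer, 1991.

\bibitem{MenACM} S.~Mendelson.
\newblock Learning without concentration.
\newblock {\em J. ACM}, 62(3):21, 2015.

\bibitem{Men} S.~Mendelson.
\newblock Column normalization of a random measurement matrix.
\newblock arXiv:1702.06278.

\bibitem{PV} Y.~Plan and R.~Vershynin.
\newblock Random matrices acting on sets: independent columns.
\newblock arXiv:2502.16827.

\end{thebibliography}
\end{footnotesize}

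\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Write $\omega=\omega_s(X)$, and for $t\in S^{d-1}$ let $f_t(X)=\omega\min\{1,|\inr{X,t}|\}$. We first show that
\begin{equation}\label{eq:small-ball}
\E f_t\gtrsim\bar\omega .
\end{equation}
By the Paley--Zygmund inequality, $\beta=\PP(|x|\geq1/2)\gtrsim1$. Let $G$ be the event that at least $\beta d/2$ coordinates of $X$ have modulus at least $1/2$; then $\PP(G^c)\leq e^{-\beta d/8}$. For a large constant $C$, the event $G\cap\{\|X\|_2^2\leq Cd\}$ has probability $\gtrsim1$, and on it $\omega\gtrsim d^{-1/2}$ by \eqref{eq:omega-low}. Thus $\E\omega\one_G\gtrsim d^{-1/2}\gtrsim\PP(G^c)$, and so $\E\omega\one_G\gtrsim\bar\omega$.

Both $\omega$ and $G$ are determined by the decreasing rearrangement of $(|x_j|)$. Given that rearrangement, $X$ is a uniform signed permutation of it. On $G$, the variable $\sum_jt_j^2\one_{\{|x_j|\geq1/2\}}\in[0,1]$ has conditional mean at least $\beta/2$, so it is at least $\beta/4$ with conditional probability at least $\beta/4$. Khintchine's inequality and the Paley--Zygmund inequality, applied to the signs, now show that $|\inr{X,t}|\gtrsim1$ with conditional probability $\gtrsim1$. This proves \eqref{eq:small-ball}.

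Let $X_1,\dots,X_m$ be the rows of $\Gamma_{m,d}$. Put $\lambda=\log(ed/s)$, $\mu=m\bar\omega\geq c_4s\lambda$ and $T=S^{d-1}\cap2\sqrt sB_1^d$. Let $V=\sum_i\varepsilon_i\omega_s(X_i)X_i$, where the $\varepsilon_i$ are independent random signs. By exchangeability and the definition of $\omega$, $\E\phi(\omega x_j/\sqrt s)\leq\bar\omega/s$ for every $j$. Hence, for $\theta=\sqrt{s\lambda/\mu}\leq1$,
$$
\E\cosh(\theta V_j/\sqrt s)\leq(1+\theta^2\bar\omega/s)^m\leq e^\lambda .
$$
Set $b=2\sqrt{\mu\lambda}$. Since $y_+^2\leq e^y$, we get $\E(|V_j|-b)_+^2\leq2(\mu/\lambda)e^{-\lambda}\leq\mu s/d$. Therefore
$$
\E\sup_{t\in T}|\inr{V,t}|\leq2\sqrt s\,b+\Bigl(\sum_j\E(|V_j|-b)_+^2\Bigr)^{1/2}\leq5\sqrt{\mu s\lambda}.
$$

Each $f_t(X_i)$ is a $1$-Lipschitz function of $\omega_s(X_i)\inr{X_i,t}$ that vanishes at $0$. Also, $0\leq f_t\leq1$ and $m\E f_t^2\leq\mu$. By symmetrization, contraction and Talagrand's concentration inequality, with probability at least $1-e^{-s\lambda}$,
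$$
\sup_{t\in T}\Bigl|\sum_{i=1}^mf_t(X_i)-m\E f_t\Bigr|\leq C\sqrt{\mu s\lambda}\leq\frac{C\mu}{\sqrt{c_4}} .
$$
If $c_4$ is large, \eqref{eq:small-ball} implies that $\sum_if_t(X_i)>0$ on $T$, so $T$ does not meet the kernel of $\Gamma_{m,d}$. Every nonzero $h$ in that kernel thus satisfies $\|h\|_1>2\sqrt s\|h\|_2\geq2\|h_S\|_1$ whenever $|S|\leq s$. Hence $\|v+h\|_1>\|v\|_1$ for every $s$-sparse $v$.
\endproof

\section{Proofs of Corollary \ref{cor:examples} and Remark \ref{rem}}\label{app:examples}
{\bf Proof of Corollary \ref{cor:examples}.} Keeping only the largest term in the definition of $\omega_s$ gives
\begin{equation}\label{eq:omega-up}
\omega_s(X)\leq\min\{1,\sqrt s\log(4d)/\|X\|_\infty\}.
\end{equation}
For a bound in the other direction, let $g$ be concave and increasing, with $g(0)=0$ and $\E x^2e^{g(|x|)}\leq B$. Let $Q$ satisfy $\PP(\|X\|_\infty>Q)\leq1/4$. With probability at least $1/2$, we have $\|X\|_\infty\leq Q$ and $\frac1d\sum x_j^2e^{g(|x_j|)}\leq4B$. On that event, if $\omega=\min\{1/(4B),\sqrt s\,g(Q)/Q\}$, concavity gives $\omega|x_j|/\sqrt s\leq g(|x_j|)$. Hence $\frac sd\sum\phi(\omega x_j/\sqrt s)\leq4B\omega^2\leq\omega$, and
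\begin{equation}\label{eq:omega-g}
\bar\omega\geq\tfrac12\min\{1/(4B),\sqrt s\,g(Q)/Q\}.
\end{equation}

In (a) take $g(t)=\frac{\alpha-2}2\log(1+t)$ and $Q=Cd^{1/\alpha}$. In (b) take $g(t)=at^\beta/2$ and $Q=C\log^{1/\beta}d$. In both cases $g(Q)\sim\log d$, and
$$
\E\min\{1,1/\|X\|_\infty\}\leq\int_1^\infty e^{-d\,\PP(|x|>t)}\,\frac{dt}{t^2}\lesssim\frac1Q .
$$
By \eqref{eq:omega-up} and \eqref{eq:omega-g}, $\bar\omega\sim\min\{1,\sqrt s\log d/Q\}$. If $s\leq Q^2$ then $\log(ed/s)\sim\log d$, and otherwise $\bar\omega\sim1$. In either case $M_x(s,d)\sim s\log(ed/s)+\sqrt s\,Q$. For $s\leq d/K$, apply Corollary \ref{cor:compare} in dimensions $d$ and $\lfloor d/K\rfloor$, noting that ${\rm ER}(s)$ is preserved when columns are deleted. For $s>d/K$, the lower bound $m_*\geq s$ suffices.

In (c), if $x$ has an exponential moment, then \eqref{eq:omega-g} with a linear $g$ gives $\bar\omega\gtrsim1$. Conversely, if $m_*(2,d)=O(\log d)$, then $\E\omega_2(X)\gtrsim1$ for every $d\geq2$ by Corollary \ref{cor:compare}. By \eqref{eq:omega-up}, $\PP(\|X\|_\infty\leq C\log d)\gtrsim1$. Hence $\PP(|x|>C\log d)\lesssim1/d$ for every $d\geq2$, and $x$ has an exponential moment.
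\endproof

\noindent{\bf One cannot take $K=1$.} We use the two-level variables of \cite{LM,Men}. Fix $\theta\geq1$ and let $d\to\infty$. Let $x$ be symmetric, with $|x|=R=(d/\theta)^{1/4}$ with probability $\theta/d$ (a \emph{spike}) and $|x|=1$ otherwise. Then $\|x\|_{L_4}\leq2\|x\|_{L_2}$. We take $m=O_\theta(\log d)$, and all the following statements hold with probability tending to $1$. The number of spikes in a row is asymptotically Poisson with mean $\theta$, and no column contains two spikes.

If $m=\lceil200e^\theta\theta^{-1}\log d\rceil$, at least $100\log d$ rows have exactly one spike. Rescale so that the columns of this submatrix have unit length. Those containing a spike are within $o(1)$ of distinct coordinate vectors, up to sign, and the others are normalized Bernoulli vectors. By Hoeffding's inequality, all the inner products between distinct columns are less than $1/3$ in modulus. That implies ${\rm ER}(2)$ \cite[Chapter 5]{FR}.

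If $m=\lfloor\frac12e^\theta\log d\rfloor$, at most $\log d$ rows are free of spikes. Since $2^{\log d}=o(d)$, two spike-free columns $a_j,a_{j'}$ agree on all those rows. Using one spike in each remaining row, we find $t$ with $\|t\|_1\leq2m/R$ and $\|a_j-a_{j'}-\Gamma t\|_2\leq2m^{3/2}/R$. The empirical covariance of the spike-free columns is within $o(1)$ of the identity, so their absolute convex hull contains $\frac12B_2^m$. Thus $a_j-a_{j'}=\Gamma t'$ with $\|t'\|_1=o(1)$, and the unnormalized matrix fails ${\rm ER}(2)$. Consequently $m_0(2,d)/m_*(2,d)\geq\theta/500$ for large $d$.
\endproof

\noindent{\bf Removing symmetry.} Let $x$ have mean zero, variance one and $\|x\|_{L_p}\leq L$. Put $y=(x-x')/\sqrt2$, where $x'$ is an independent copy of $x$. Subtracting the rows of $\Gamma$ in pairs can only enlarge the kernel, so $m_0(s,d)\lesssim M_y(s,d)$ by Theorem \ref{thm:upper}.

Next, let $s\geq4$ and $k=\lfloor s/2\rfloor$. Suppose that minimizing $\sum w_j|t_j|$ recovers every $s$-sparse vector from its image under $\Gamma$. Restricting to vectors with $t_{2j}=-t_{2j-1}$ shows that the matrix with columns $a_{2j-1}-a_{2j}$ recovers every $k$-sparse vector, using the weights $w_{2j-1}+w_{2j}$. By Theorem \ref{thm:main}, $m_*(s,2Kd)\gtrsim M_y(k,d)$. Finally, $\omega_s$ is nondecreasing in $s$, so $M_y(s,d)\leq3M_y(k,d)$. Therefore $m_0(s,d)\lesssim m_*(s,2Kd)$.
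\endproof

\end{document}
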